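\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\RE}{\mathbb{R}}
\DeclareMathOperator{\Tr}{\mathbf{Trace}}
\DeclareMathOperator{\rank}{rank}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\onecolumn

\begin{document}

\title{\LARGE \bf An Elementary Proof of the Trace Criterion for Quadratic Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Rodrigues and Givigi that characterizes the outputs of quadratic neural networks by a trace condition. The original argument passes through a semidefinite program, generalized Schur complements, and a rank-one decomposition algorithm. The proof given here needs only two polynomial identities: one group of neurons cancels the quadratic terms, and a pair of opposite neurons supplies the linear term that is left. It covers every quadratic activation function, including a degenerate case in which the original statement must be amended. It also gives the weights in closed form and shows that $n+2$ neurons suffice for $n$ inputs, a number that cannot be lowered in general.
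\end{abstract}

\section{Introduction}
In 2021 Bartan and Pilanci \cite{BP} showed that a network with one hidden layer, unit-norm input weights, and an activation function of degree two can be trained to global optimality by semidefinite programming. Each output of such a quadratic neural network is a polynomial of degree at most two, but not all of these polynomials occur. Rodrigues and Givigi \cite[Theorem 1]{RG} identified the ones that do: the constant term must be a prescribed multiple of the trace of the quadratic part. This trace criterion is the main structural theorem of reference \cite{RG}, where it decides whether a model, a Lyapunov function, or a controller can be implemented by a network.

The sufficiency argument in \cite{RG} has two stages. The first places the given form in the feasible set of the semidefinite program, using Schur complements with a pseudo-inverse and a norm estimate. The second, which is imported from \cite{BP}, turns a feasible point into a network. It factors two positive semidefinite matrices into rank-one terms and then rotates pairs of factors, solving a quadratic equation at each step, until all factors lie on a given cone. Procedures of this type go back to Sturm and Zhang \cite{SZ}. Later work on least squares training follows the same route through Schur complements, under additional assumptions on the activation function \cite[Lemmas 2 and 4]{YR}. We know of no earlier proof of the criterion that avoids the semidefinite program.

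The purpose of this paper is to remove both stages. The output weights may have either sign, so the network outputs form a vector space and one is free to subtract neurons from the target until nothing remains. The two identities used for this are standard. The first is polarization, which writes a product in terms of squares; decompositions into squares are the usual way to treat the activation $z^2$ \cite{BP,AJ}. The second extracts the odd part of the activation, as in the familiar formula $z=\mathrm{ReLU}(z)-\mathrm{ReLU}(-z)$. For the activation $(z+1)^2$ the criterion is also a real, degree-two counterpart of the classical fact that powers of isotropic linear forms span the harmonic polynomials. The number of terms in such sums is studied in reference \cite{CF}.

Section \ref{networks} defines the networks and contains the entire proof, followed by the count of neurons. Sections \ref{training} and \ref{control} record what follows for training and control. Two examples are worked out in section \ref{examples}, ahead of the conclusions.

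\section{Quadratic Neural Networks}\label{networks}
Fix real numbers $a\neq0$, $b$, $c$, and let $\sigma(z)=az^2+bz+c$. As in \cite{BP,RG}, a \emph{neuron} is a function $\sigma(x^Tw)$ of $x\in\RE^n$ with $\|w\|_2=1$, and a \emph{network output} is a finite linear combination of neurons,
\begin{equation}\label{output}
\hat f(x)=\sum_{j=1}^{M}\alpha_j\,\sigma\left(x^Tw^j\right),\qquad \alpha_j\in\RE,\quad \|w^j\|_2=1.
\end{equation}
The number $M$ is not prescribed. In a network with several outputs each one has its own neurons, so it is enough to treat a single output.

With $\bar x=[x^T~~1]^T$, a symmetric matrix $\bar Z\in\RE^{(n+1)\times(n+1)}$ defines the function
\begin{equation}\label{form}
f(x)=\bar x^T\bar Z\bar x=x^TQx+2q^Tx+r,\qquad
\bar Z=\begin{bmatrix}Q&q\\ q^T&r\end{bmatrix}.
\end{equation}
Every polynomial of degree at most two has exactly one expression of this kind.

\begin{theorem}[Trace criterion]\label{main}
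The function (\ref{form}) is a network output if and only if
\begin{equation}\label{criterion}
r=\frac{c}{a}\Tr(Q)\qquad\text{and, in the case $b=0$, also $q=0$.}
\end{equation}
\end{theorem}

\begin{proof}
A neuron has $Q=aww^T$, $q=\frac b2w$, $r=c$, and $\Tr(Q)=a\|w\|_2^2=a$, so it satisfies (\ref{criterion}). These conditions are preserved by linear combinations, so every network output satisfies them.

Conversely, let $f$ satisfy (\ref{criterion}). Substituting $2x_ix_k=(x_i+x_k)^2-x_i^2-x_k^2$ in the cross terms and normalizing, write
\begin{equation}\label{squares}
x^TQx=\sum_j\lambda_j\left(x^Tw^j\right)^2,\qquad \lambda_j\in\RE,\quad\|w^j\|_2=1.
\end{equation}
The remainder $f(x)-\sum_j\frac{\lambda_j}{a}\sigma(x^Tw^j)$ has no quadratic term. It still satisfies (\ref{criterion}), so it has no constant term either, and it equals $g^Tx$ for some $g\in\RE^n$. If $g=0$ we are done. Otherwise $b\neq0$ by (\ref{criterion}), and with $v=g/\|g\|_2$ the remainder is a combination of two more neurons:
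\begin{equation}\label{odd}
g^Tx=\frac{\|g\|_2}{2b}\left[\sigma\left(x^Tv\right)-\sigma\left(-x^Tv\right)\right].
\end{equation}
Hence $f$ is a network output.
\end{proof}

\begin{remark}
For $b\neq0$ this is exactly Theorem 1 of \cite{RG}. The statement there also admits $b=0$ but omits the condition $q=0$, which cannot be dispensed with. Indeed, $f(x)=x_1$ satisfies the trace condition, while every network output is an even function when $b=0$. If the matrix is understood to have an off-diagonal block of the form $\frac b2Z^2$, as in the proof in \cite{RG}, then the additional condition holds automatically and the two statements agree for all $b$.
\end{remark}

The proof gives the weights explicitly. The input weights are the vectors $w^j$ and $\pm v$, and the output weights are $\lambda_j/a$ and $\pm\|g\|_2/(2b)$, where
\begin{equation}\label{g}
g=2q-\frac ba\sum_j\lambda_jw^j.
\end{equation}
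Any decomposition (\ref{squares}) may be used, and a shortest one leads to the following bound.

\begin{corollary}\label{width}
Every network output can be realized with at most $\rank(Q)+2$ neurons. If $b\neq0$ and $f(x)=x^TQx$ with $Q\neq0$ and $\Tr(Q)=0$, then no smaller number is enough. In particular, for $b\neq0$ and $n\ge2$ the least number of neurons that suffices for every output is $n+2$.
\end{corollary}

\begin{proof}
For the upper bound, take in (\ref{squares}) the nonzero eigenvalues of $Q$ and corresponding orthonormal eigenvectors.

For the lower bound, let (\ref{output}) represent $x^TQx$ with all $\alpha_j\neq0$. Comparing the quadratic terms, their traces, and the linear terms gives
\[
Q=a\sum_{j=1}^M\alpha_jw^j(w^j)^T,\qquad \sum_{j=1}^M\alpha_j=0,\qquad \sum_{j=1}^M\alpha_jw^j=0.
\]
Thus $M\ge2$, and the vectors $d^j=w^j-w^M$ satisfy
\[
Q=a\sum_{j=1}^{M-1}\alpha_jd^j(d^j)^T,\qquad \sum_{j=1}^{M-1}\alpha_jd^j=0.
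\]
The range of $Q$ therefore lies in the span of $M-1$ linearly dependent vectors, so $\rank(Q)\le M-2$. For the last statement take $Q=\mathrm{diag}(1,\ldots,1,1-n)$.
\end{proof}

\begin{remark}
The bound obtained through the semidefinite program is $2(n+1)$ neurons \cite{BP}. That route also minimizes $\sum_j|\alpha_j|$, which matters for regularized training. This property is not part of the trace criterion and is not claimed for the weights above.
\end{remark}

\section{Regression, Classification, and System Identification}\label{training}
In these applications the network is trained by the semidefinite program of \cite{BP}. Call a symmetric matrix
\[
Z=\begin{bmatrix}Z^1&Z^2\\ (Z^2)^T&Z^4\end{bmatrix}\in\RE^{(n+1)\times(n+1)},\qquad Z^4\in\RE,
\]
\emph{balanced} if $Z^4=\Tr(Z^1)$. For each output the variables of the program are two balanced positive semidefinite matrices $Z_+$ and $Z_-$. Their difference $Z=Z_+-Z_-$ determines the prediction
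\begin{equation}\label{prediction}
a\,x^TZ^1x+b\,x^TZ^2+c\,Z^4.
\end{equation}
As $Z$ ranges over all balanced matrices, (\ref{prediction}) ranges over the functions that satisfy (\ref{criterion}). The proof in \cite{RG} is phrased as the assertion that each of these functions comes from a feasible pair $(Z_+,Z_-)$. That version of the criterion is now a consequence of Theorem \ref{main}.

\begin{corollary}\label{feasible}
Every balanced matrix is the difference of two balanced positive semidefinite matrices.
\end{corollary}

\begin{proof}
Apply Theorem \ref{main} to $\bar x^TZ\bar x$ with the activation $(z+1)^2$. This gives $Z=\sum_j\alpha_j\bar w^j(\bar w^j)^T$, where $\bar w^j=[(w^j)^T~~1]^T$ and $\|w^j\|_2=1$. Each matrix $\bar w^j(\bar w^j)^T$ is balanced and positive semidefinite, so it remains to group the terms by the sign of $\alpha_j$.
\end{proof}

\begin{remark}
Training without regularization is therefore the minimization of the loss over the linear space of balanced matrices, with no semidefinite constraint, for all $a\neq0,b,c$. This reduction is due to Rodrigues under the assumptions $a>0$, $c>0$, and $b^2\ge4ac$ (see \cite[Lemma 2]{YR}).
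\end{remark}

\section{Lyapunov Control}\label{control}
Theorem \ref{main} also converts controllers designed as in \cite{RG} into networks. For completeness we state the synthesis result \cite[Theorem 5]{RG} with a direct proof. The argument is the standard one, with the Schur complement and the subsequent congruence replaced by a single evaluation.

\begin{theorem}[\cite{RG}]\label{synthesis}
Consider $x(t+1)=A(x(t))x(t)+B(x(t))u(t)$, and let $0\in\mathcal X\subseteq\RE^n$ and $\epsilon\in(0,1)$. Suppose that $P=P^T$ and $L(x)$ satisfy
\begin{equation}\label{lmi}
\begin{bmatrix}(1-\epsilon)P-\epsilon I&\left(A(x)P+B(x)L(x)\right)^T\\ A(x)P+B(x)L(x)&P\end{bmatrix}\ge0\qquad\text{for all }x\in\mathcal X.
\end{equation}
Then $P>0$, and the feedback $u=L(x)P^{-1}x$ makes the origin asymptotically stable in every sublevel set of $V(x)=x^TP^{-1}x$ contained in $\mathcal X$, and globally so if $\mathcal X=\RE^n$.
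\end{theorem}

\begin{proof}
The upper left block gives $P>0$. The successor of $x\in\mathcal X$ is $x_+=(A(x)P+B(x)L(x))P^{-1}x$. Evaluating the quadratic form of (\ref{lmi}) at the vector with blocks $P^{-1}x$ and $-P^{-1}x_+$ gives
\[
0\le(1-\epsilon)V(x)-\epsilon\|P^{-1}x\|_2^2-2V(x_+)+V(x_+),
\]
so $V(x_+)\le(1-\epsilon)V(x)$. Every sublevel set contained in $\mathcal X$ is thus invariant, and its trajectories satisfy $V(x(t))\le(1-\epsilon)^tV(x(0))$. Since $\sqrt V$ is a norm, the result follows.
\end{proof}

If $L(x)$ is affine, each component of this feedback has degree at most two and no constant term. For any activation function with $b\neq0$ and $c=0$ it is then a network output with at most $n+2$ neurons, by Theorem \ref{main} and Corollary \ref{width}.

\section{Examples}\label{examples}
\begin{example}
Let $f(x)=2x_1x_2$. The matrix $Q$ has eigenvalues $\pm1$ with eigenvectors $[1~~{\pm1}]^T/\sqrt2$, and (\ref{g}) gives $g=[0~~{-\sqrt2\,b/a}]^T$. Therefore
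\[
2x_1x_2=\frac1a\left[\sigma\left(\frac{x_1+x_2}{\sqrt2}\right)-\sigma\left(\frac{x_1-x_2}{\sqrt2}\right)\right]-\frac{1}{\sqrt2\,a}\left[\sigma(x_2)-\sigma(-x_2)\right].
\]
By Corollary \ref{width}, three neurons are not enough when $b\neq0$.
\end{example}

\begin{example}
One of the quadrotor controllers in \cite{RG} is $u=-0.9503x_1-1.097x_2+0.0023x_2^2$, where $x_1$ is the position and $x_2$ the velocity. Take $\sigma(z)=z^2+z$. Subtracting $0.0023\,\sigma(x_2)$ leaves $g=[-0.9503~~{-1.0993}]^T$, and (\ref{odd}) gives the three-neuron implementation
\[
u=0.0023\,\sigma(x_2)+\alpha\left[\sigma\left(x^Tv\right)-\sigma\left(-x^Tv\right)\right],
\]
with $\alpha=\|g\|_2/2\approx0.7266$ and $v=g/\|g\|_2\approx[-0.6540~~{-0.7565}]^T$.
\end{example}

\section{Conclusions}
The trace criterion of Rodrigues and Givigi was proved directly from the definition of a quadratic neural network. The findings are as follows:
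\begin{itemize}
\item Necessity is a check on one neuron, and sufficiency follows from (\ref{squares}) and (\ref{odd}). Semidefinite programming, Schur complements, the decomposition algorithm, and the spectral theorem are not needed for either direction.
\item The argument applies to all $a\neq0,b,c$ and identifies the additional condition that is required when $b=0$.
\item When eigenvectors are used in (\ref{squares}), the same construction needs at most $n+2$ neurons, which is optimal in the worst case for $b\neq0$ and $n\ge2$.
\end{itemize}

\end{document}
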